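# Fully Scalable Private $k$-Clustering with Almost-Linear Work

Claude

*Autonomous unpublished manuscript*

## Abstract

We give differentially private algorithms for Euclidean $k$-means and $k$-median in the massively parallel computation (MPC) model whose local memory does not depend on $k$. Earlier private constant-factor algorithms need a machine that can store at least $k$ items. For $n$ points in $\mathbb R^d$ and arbitrarily small constants $\theta,\eta>0$, our algorithms achieve a constant approximation ratio with local memory $\tilde O((nd)^\theta)$ and total work $\tilde O(nd+k^{1+\eta})$, for every $k$. The first takes $O(1)$ rounds and has additive error $\tilde O((k^{1+\eta}+k\sqrt d)/\varepsilon)$. The second has the near-optimal additive error $\tilde O(k\sqrt d/\varepsilon)$. It takes $O(\log^\eta k)$ rounds, or $O(1)$ rounds if a machine can store about $k^{1+\eta}$ words.

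The main tool is a parallel covering procedure in which a point loses privacy only for the balls around it that are actually released. We combine it with a hierarchy of density thresholds that compresses its rounds, and with a charging argument that absorbs the noise in the weights of the released centers.

## 1 Introduction

Clustering is often applied to data that is both personal and too large for one machine. Differential privacy (DP) addresses the first concern, and the MPC model formalizes the second. We study $k$-means and $k$-median under both constraints.

The input is a set $\mathcal X$ of at most $n$ points in the ball $B(0,\Lambda)\subset\mathbb R^d$. We seek at most $k$ centers $\mathcal C$ minimizing $\mathrm{cost}(\mathcal X;\mathcal C)=\sum_{x\in\mathcal X}\mathrm{dist}(x,\mathcal C)^p$, where $p=1$ for $k$-median and $p=2$ for $k$-means. A solution has *ratio* $M$ and *additive error* $A$ if its cost is at most $M\cdot\mathrm{OPT}(\mathcal X)+A\Lambda^p$. For a constant ratio, $d=\Omega(\log k)$ and $\delta=O(1/(nk))$, privacy forces $A=\tilde\Omega(k\sqrt d)$ [23].

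Cohen-Addad, Epasto, Mirrokni, Narayanan and Zhong [6] gave the first private algorithm with constant ratio and $O(1)$ MPC rounds. Its additive error is about $k^{2.5}+k^{1.01}\sqrt d$, its work is $\tilde O(nd)+\mathrm{poly}(k)$, and each machine must store about $k^{1.5}+\sqrt d$ points. Dupré la Tour, Henzinger and Saulpic [10, Theorem 5.2] reduced the error to $\tilde O(k\sqrt d/\varepsilon)$, using a merge-and-reduce procedure that keeps $\Omega(k)$ balls on one machine.

Neither algorithm is *fully scalable*, that is, able to run with local memory $(nd)^\theta$ for every constant $\theta>0$ and every $k$. This matters in tasks such as near-duplicate detection, where $k$ is a large power of $n$. In that regime a $\mathrm{poly}(k)$ term also dominates the work. We remove the memory requirement and reduce the extra work to $k^{1+\eta}$.

### 1.1 Other Related Work

Kaplan and Stemmer [18] obtained the first efficient private Euclidean algorithm with constant ratio. Chaturvedi, Nguyen and Xu [4] reached error $\tilde O(k\sqrt d/\varepsilon)$ by greedy covering, building on the private set cover algorithm of Gupta et al. [16]. Ghazi, Kumar and Manurangsi [14] nearly match the best non-private ratio, with error a large polynomial in $k$. The second theorem of [6] does the same in MPC. Recently, Andersson et al. [1] achieved error $\tilde O(k\sqrt d/\varepsilon)$ on dynamic streams, with $\mathrm{poly}(k,d,\log n)$ time per update. The private MPC algorithm of [5] has polylogarithmic ratio and uses at least logarithmically many rounds.

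Without privacy, fully scalable algorithms were first obtained with extra centers [8] or with a superconstant number of rounds [7]. Czumaj, Jiang, Jin, Lou and Wang [9] recently achieved constant ratio in $O(1)$ rounds.

### 1.2 Our Results

Throughout, $k\le n$ and $0<\varepsilon,\delta\le 1/2$. The notation $\tilde O$ hides a fixed power of $\log(2nd/\delta)$. Constants in additive errors and resource bounds may depend on $\theta$ and $\eta$.

**Theorem 1.1.** *Fix $\theta,\eta\in(0,1)$. There is an $(\varepsilon,\delta)$-DP algorithm for $k$-means (or $k$-median) that, with probability at least $1-1/n$, has ratio $2^{O(1/\eta)}$ and additive error $\tilde O((k^{1+\eta}+k\sqrt d)/\varepsilon)$. For all $k$ and $d$, it runs in $O(1)$ MPC rounds with local memory $\tilde O((nd)^\theta)$, and its total space and work are $\tilde O(nd+k^{1+\eta})$.*

**Theorem 1.2.** *With the same privacy, ratio, success probability, total space and work, the additive error can be reduced to $\tilde O(k\sqrt d/\varepsilon)$ using either*

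*(a) $O(\log^\eta (2k))$ rounds and local memory $\tilde O((nd)^\theta)$, provided $\eta\le\theta$; or*

*(b) $O(1)$ rounds and local memory $\tilde O((nd)^\theta+k^{1+\eta})$.*

The table compares the constant-ratio algorithms, omitting logarithms and privacy parameters.

| | Additive error | Rounds | Local memory needed in terms of $k$ |
|---|---|---|---|
| [6, Theorem 1.1] | $k^{2.5}+k^{1.01}\sqrt d$ | $O(1)$ | $k^{1.5}$ points |
| [10, Theorem 5.2] | $k\sqrt d$ | $O(1)$ | $\Omega(k)$ |
| Theorem 1.1 | $k^{1+\eta}+k\sqrt d$ | $O(1)$ | none |
| Theorem 1.2(a) | $k\sqrt d$ | $O(\log^\eta k)$ | none |
| Theorem 1.2(b) | $k\sqrt d$ | $O(1)$ | $k^{1+\eta}$ |

To our knowledge, these are the first fully scalable private algorithms with constant ratio. The error in Theorem 1.1 is already near-optimal when $d\ge k^{2\eta}$. Theorem 1.2 also appears to be new as a sequential result: it gives constant ratio and near-optimal error in time $\tilde O(nd+k^{1+\eta})$.

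Our ratio is a large constant, so we do not improve the near-tight ratio in the second theorem of [6]. For small $d$, we leave open whether error $\tilde O(k\sqrt d/\varepsilon)$ is possible in $O(1)$ fully scalable rounds.

### 1.3 Technical Overview and Roadmap

**Why the direct approaches fall short.** Projecting to $O(\eta\log k)$ dimensions costs a constant factor. Afterwards, at each scale, a point lies in $\Delta\approx k^{\eta/5}$ candidate balls. Adding noise to every ball count incurs error polynomial in $\Delta$ per cluster. This is acceptable for Theorem 1.1 but not for Theorem 1.2. Greedy covering [4, 10] avoids the loss, but chooses balls one at a time. An arbitrary parallel symmetry-breaking algorithm need not be private, because balls that it does not release can still affect its output.

> **Outline of the algorithm.**
> 1. Subsample the data and project it to $O(\eta\log k)$ dimensions (Section 6).
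> 2. At every scale, privately cover the dense balls (Section 3).
> 3. Give the released centers noisy weights (Section 4).
> 4. Reduce this weighted set to $k$ centers, without further access to the data (Section 5).
> 5. Return to $\mathbb R^d$ by taking noisy means (Section 6).

**Paying only for released balls.** Each ball secretly becomes active, with a probability that increases with its count. We select among the active balls by sampling at geometrically increasing rates, as in sparsification for ruling sets [19]. Deleting unselected balls does not change the output, a property reminiscent of stable compression schemes [3]. This gives a one-sided privacy guarantee that depends only on the number of *selected* balls containing a point. Subsampling makes the guarantee two-sided, as observed by Ghazi et al. [13].

**Compressing the rounds.** Near-optimal error requires almost $\log k$ selection phases. Much denser balls can be found in fewer phases. Once they are removed, the remaining data has small neighborhoods at a slightly smaller radius, so many phases can be simulated at once by graph exponentiation [12, 20]. A constant number of density levels gives $O(\log^\eta k)$ rounds. A similar exchange of distance for rounds appears, without privacy, in [19].

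**Absorbing the noise in the weights.** We may release far more than $k$ centers, and cannot afford additive error for each. However, every released center has many data points nearby, and these neighborhoods overlap little. We use this to charge the noise to a small fraction of the cost of the solution being evaluated.

## 2 Preliminaries

By scaling, $\Lambda=1$. For a sufficiently large constant $C=C(\eta)$, set
$$D=\left\lceil \tfrac\eta5\log_{14}(2k)\right\rceil,\quad \Delta=14^D,\quad h=\lceil 1/\eta\rceil,\quad K=8^{h+1},\quad \lambda=\lceil C\log(2nd/\delta)\rceil .$$
Thus $\Delta^5=O(k^\eta)$. A parameter $\tau\in[1,\log_2(2k)]$ trades rounds for error. It determines
$$g=\tau^{1/h},\qquad \Gamma_j=\max\{\lambda,\Delta^{g^j/\tau}\},\qquad T_j=6\lambda^6\Gamma_j\qquad(0\le j\le h).$$
Note that $\Gamma_h\ge\Delta$, $\Gamma_{j+1}\le\Gamma_j^{\,g}$, $T_j\le\Gamma_j^8$ and $T_0=\tilde O(\Delta^{1/\tau})$.

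An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\lambda)}$. Since $C$ is large, this survives union bounds over $\mathrm{poly}(n,d,\lambda)$ events. Datasets are multisets. We often use $(u+v)^p\le 2u^p+2v^p$.

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $(a,\delta)$-*add-DP* if, for every event $E$ and every dataset $\mathcal X+x$ of size at most $n$,
$$\mathbb P(\mathcal M(\mathcal X+x)\in E)\le e^a\,\mathbb P(\mathcal M(\mathcal X)\in E)+\delta .$$
It is $(a,\delta)$-DP if the inequality also holds with the datasets exchanged. Allowing replacement of a point changes our parameters only by constant factors. Add-DP is preserved by post-processing, and by first applying a fixed map or filter to each point. We use the standard Laplace and Gaussian mechanisms [11]. Part (ii) below is the approximate version of the observation in [13].

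**Lemma 2.1.** *(i) Under adaptive composition, add-DP parameters add up.*

*(ii) Run an $(a,\delta)$-add-DP mechanism on a sample that keeps each point independently with probability $q$. The result is $(a,\delta)$-add-DP. If $q\le1/2$, it is also $(2e^aq,\delta)$-DP.*

*Proof.* (i) Let $u(o)$ and $u'(o)$ be the probabilities of $E$ given the first output $o$, on $\mathcal X$ and $\mathcal X+x$ respectively. Then $u'\le\min\{1,e^{a_2}u\}+\delta_2$. The guarantee of the first mechanism extends from events to $[0,1]$-valued functions. Apply it to $\min\{1,e^{a_2}u\}$.

(ii) Let $u$ be the probability of $E$ on $\mathcal X$. On $\mathcal X+x$ it is $(1-q)u+qu^+$, where $0\le u^+\le e^au+\delta$. This lies between $(1-q)u$ and $(1+q(e^a-1))u+\delta$, which gives both claims. ∎

### 2.2 The Massively Parallel Computation (MPC) Model

In each round, a machine computes locally and exchanges messages whose total size is bounded by its memory. *Work* is the total running time over all machines. A word holds one real number, and sampling from a standard distribution takes unit time. The input, the output, and even the coordinates of one point may be spread over several machines.

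With local memory $\tilde O((nd)^\theta)$, we can sort $N=\mathrm{poly}(n,d,\lambda)$ records in $O(1)$ rounds and $\tilde O(N)$ space and work [15]. Within the same bounds we can compute ranks, compute sums or minima by key, and answer lookups by key [2, 15].

### 2.3 Grids and Approximate Near Neighbors

Let $\mathbb G_r=(r/\sqrt D)\mathbb Z^D$. Let $[y]_r$ be the grid point nearest to $y\in\mathbb R^D$, with ties broken by a fixed rule, so $\|y-[y]_r\|\le r/2$. By comparing volumes, a ball of radius $tr$ contains at most $(\sqrt{2\pi e}\,(t+1/2))^D$ grid points. This is at most $\Delta$ for $t=2$ and at most $\Delta^2$ for $t=4$. Define
$$N_r(y)=B([y]_r,2r),\qquad\text{so that}\qquad B(y,r)\subseteq N_r(y)\subseteq B(y,3r).$$

**Lemma 2.2.** *Given labelled points $P$ and queries $Q$ in $\mathbb R^D$, the sum or minimum of the labels in $P\cap N_r(y)$ can be computed for all $y\in Q$ in $O(1)$ rounds and $\tilde O(|Q|+\Delta|P|)$ work. If $P\neq\emptyset$ and all norms are $\mathrm{poly}(\lambda)$, the same resources suffice to find for every $y$ a* near neighbor*: a point of $P$ within distance $6\,\mathrm{dist}(y,P)+3/n$ of $y$ that depends only on $y$ and $P$.*

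*Proof.* Each point of $P$ sends its label to the grid points within distance $2r$, which can be enumerated coordinate by coordinate. Aggregate at each grid point, and let $y$ look up $[y]_r$. For near neighbors, do this for all powers of two $r>1/(2n)$, up to the first that exceeds the diameter. Return the point of least index at the smallest $r$ with $P\cap N_r(y)\ne\emptyset$. Either $r\le1/n$ or $\mathrm{dist}(y,P)>r/2$. ∎

## 3 A Private Cover at One Scale

### 3.1 Selecting Dense Balls in Parallel

**Lemma 3.1.** *Let $r>0$, $\Gamma\ge\lambda$, $L=6\lambda\Gamma$ and $T=\lambda^5L$. There is a $(\lambda^{-3},e^{-\Omega(\lambda)})$-add-DP procedure* Select$(P,r,\Gamma)$ *that takes at most $n$ points $P\subset\mathbb R^D$ and outputs $\mathcal F\subset\mathbb G_r$. Write $m(c)=|P\cap B(c,2r)|$. Every grid point $c$ with $m(c)\ge T$ is within $4r$ of $\mathcal F$. Moreover, w.o.p.,*

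*(i) every $c\in\mathcal F$ has $m(c)\ge T/2$;*

*(ii) every $x\in P$ is within $2r$ of at most $L$ points of $\mathcal F$.*

**Algorithm:** Let $a=1/(\lambda^3L)$. Each $c\in\mathbb G_r$ independently becomes *active* with probability $\alpha(m(c))$, where
$$\alpha(0)=0,\qquad \alpha(m)=\min\{1,e^{a(m-T)}\}\quad(m\ge1).$$
Initially the active points are *alive*. Run phases $i=1,\dots,\lceil\log\Delta/\log\Gamma\rceil$. In phase $i$, each grid point has an independent coin that shows heads with probability $\pi_i=\min\{1,\Gamma^i/\Delta\}$. All alive points with heads join $\mathcal F$. Then all points within $4r$ of $\mathcal F$ cease to be alive. Only $\mathcal F$ is released.

**Accuracy:** A point with $m(c)\ge T$ is always active, and nothing is alive after the last phase, where $\pi_i=1$. This gives the first claim. At most $n\Delta$ grid points have $m(c)\ge1$. Each one with $m(c)<T/2$ is active with probability at most $e^{-aT/2}=e^{-\lambda^2/2}$. This gives (i).

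For (ii), fix $x$, and let $A_i$ be the number of alive points in $B(x,2r)$ at the start of phase $i$. Then $\Delta\ge A_1\ge A_2\ge\cdots$. Conditioned on the past, each of the following has probability at most $e^{-\lambda}$:

- $A_i\pi_i>\lambda$, and phase $i$ selects nothing in $B(x,2r)$.
- $A_i\pi_i\le\lambda\Gamma$, and phase $i$ selects more than $6\lambda\Gamma$ points in $B(x,2r)$.

Suppose neither ever occurs, and let $i$ be the first phase with a selection in $B(x,2r)$. If $i=1$, then $A_i\pi_i\le\Gamma$. Otherwise, $A_i\pi_i\le\Gamma A_{i-1}\pi_{i-1}\le\lambda\Gamma$. So this phase selects at most $L$ points in the ball. The ball has diameter $4r$, so nothing in it remains alive. A union bound gives (ii).

**Privacy:** Fix all the coins, and write $\varphi(\mathcal A)$ for the output when the active set is $\mathcal A$. We claim that
$$\varphi(\mathcal A')\subseteq\mathcal A\subseteq\mathcal A'\quad\Longrightarrow\quad\varphi(\mathcal A)=\varphi(\mathcal A').\tag{1}$$
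Suppose that at the start of a phase, the alive set of the $\mathcal A$-run equals that of the $\mathcal A'$-run intersected with $\mathcal A$. This holds initially. Every point selected in the $\mathcal A'$-run belongs to $\mathcal A$, so both runs select the same points in this phase, and the relation persists. This proves (1).

Now couple the runs on $P$ and $P+x$, whose counts are $m$ and $m'$. Use the same coins and the same independent uniform variables $U_c\in[0,1]$, and set
$$\mathcal A=\{c:U_c<\alpha(m(c))\}\ \subseteq\ \mathcal A'=\{c:U_c<\alpha(m'(c))\}.$$
Condition on $\mathcal A'$ and the coins. These determine $\mathcal F'=\varphi(\mathcal A')$. Each $c\in\mathcal A'$ then lies in $\mathcal A$ independently, with probability $\alpha(m(c))/\alpha(m'(c))$.

Let $G$ be the event that $\mathcal F'$ satisfies (i) and (ii) for $P+x$. On $G$, every $c\in\mathcal F'$ has $m(c)\ge T/2-1\ge1$, so its ratio is at least $e^{-a}$. The ratio equals $1$ unless $\|c-x\|\le2r$, and $\mathcal F'$ has at most $L$ such points. Hence $\mathcal F'\subseteq\mathcal A$ with conditional probability at least $e^{-aL}$, in which case the outputs agree by (1). For every event $E$,
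$$\mathbb P(\mathcal F\in E)\ge e^{-aL}\big(\mathbb P(\mathcal F'\in E)-\mathbb P(\text{not }G)\big).$$
Since $aL=\lambda^{-3}$, this proves the lemma. ∎

### 3.2 Compressing the Rounds

Call a procedure *$\tau$-efficient* if its total space and work are $\tilde O(nd+k^{1+\eta})$ and it can be run in each of the following ways:

- **(E1)** if $\tau=1$, in $O(1)$ rounds with local memory $\tilde O((nd)^\theta)$;
- **(E2)** in $O(\tau^\eta)$ rounds with local memory $\tilde O((nd)^\theta+k^\eta)$;
- **(E3)** in $O(1)$ rounds with local memory $\tilde O((nd)^\theta+k^{1+\eta})$.

**Theorem 3.2.** *There is a $\tau$-efficient, $(\lambda^{-2},e^{-\Omega(\lambda)})$-add-DP procedure* Cover$(P,r)$ *that takes at most $n$ points $P\subset\mathbb R^D$ and outputs a list $\mathcal F$ of $\tilde O(k\Delta^2)$ points, each within $Kr$ of $P$. It has two properties.*

*(a) Fix a set $\mathcal C^*$ of at most $k$ points such that at most $6kT_0$ points of $P$ are farther than $r$ from $\mathcal C^*$. W.o.p., whenever $c\in\mathcal C^*$ has $|P\cap B(c,r)|\ge T_0$, all of $B(c,r)$ is within $Kr$ of $\mathcal F$.*

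*(b) W.o.p., each $b\in\mathcal F$ has a probability distribution $\omega(b,\cdot)$ on $P\cap B(b,Kr)$ such that $\sum_{b}\omega(b,x)\le\lambda^{-4}$ for every $x\in P$.*

**Algorithm:**

1. Replace each $x\in P$ by $[x]_r$, obtaining a multiset $P_h$. Call its distinct locations *sites*, and let $V$ be their number.
2. Let $V_{\max}=k\Delta+6kT_0+\lambda^4$. With probability $\min\{1,e^{(V-V_{\max})/\lambda^3}\}$, stop and return the empty list.
3. For $j=h,h-1,\dots,0$, let $r_j=6^jr$ and $\mathcal F_j=\text{Select}(P_j,r_j,\Gamma_j)$. Obtain $P_{j-1}$ from $P_j$ by deleting the points in $B(c,2r_j)$ for every $c\in\mathbb G_{r_j}$ within $4r_j$ of $\mathcal F_j$.
4. Return the concatenation of $\mathcal F_h,\dots,\mathcal F_0$.

A ball of radius $3r_j/2$ lies inside $B(c,2r_j)$ for some $c\in\mathbb G_{r_j}$. If it contains $T_j$ points of $P_j$, then Lemma 3.1 shows that they are all deleted. Therefore, deterministically,
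$$\text{every ball of radius }3r_j/2\text{ contains fewer than }T_j\text{ points of }P_{j-1}.\tag{2}$$

**Runtime:** Steps 1 and 2 take $O(1)$ rounds and $\tilde O(n)$ work. We continue only if $V<V_{\max}=\tilde O(k\Delta)$, and from then on store only sites and their multiplicities. Each level has at most $V\Delta$ active points, all within $2r_j$ of a site. This bounds the size and location of $\mathcal F$.

Say that two active points *conflict* if they are within $4r_j$ of each other. We can compute the counts, list all conflicts, execute one phase, or perform the deletions in $O(1)$ rounds and $\tilde O(V\Delta^3)$ work. A level has at most $\lceil\tau\rceil$ phases, which proves (E1). Since $V\Delta^3=\tilde O(k^{1+\eta})$, we obtain (E3) by running Step 3 on one machine.

For (E2), consider a level $j$. If $\Gamma_j\ge\Delta$, it has one phase. Otherwise $j<h$, and we set
$$R=\left\lfloor\frac{\log\Delta}{8g\log\Gamma_j}\right\rfloor\le\tau .$$
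If $R=0$, there are $O(g)$ phases, which we execute directly. Suppose $R\ge1$.

Assign each active point to an *owner*, a site of $P_j$ within distance $2r_j$. Join two sites if they own conflicting points. Adjacent sites are within $8r_j\le3r_{j+1}/2$ of each other. By (2) at level $j+1$, each closed neighborhood in this graph has fewer than $T_{j+1}\le\Gamma_j^{8g}$ sites. Hence each $R$-hop neighborhood has at most $\Delta$ sites. We compute these neighborhoods, with hop distances, by repeatedly doubling the radius and truncating at $R$. This takes $O(\log 2R)$ rounds and $\tilde O(\Delta^2)$ space per site.

Draw the coins of the active points in advance. What happens to an active point during the next $R$ phases depends only on the coins and alive flags within $R$ conflict steps of it. The owners of those points lie within $R$ hops of its own owner. Each site can therefore fetch the states of at most $\Delta^2$ active points and simulate $R$ phases for the points it owns. This takes $O(1)$ rounds, $\tilde O(\Delta^2)$ local memory and $\tilde O(\Delta^4)$ work per site.

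There are $O(g)$ such batches per level. In total we use $O(h(g+\log2\tau))=O(\tau^\eta)$ rounds and $\tilde O(V\Delta^4)=\tilde O(k^{1+\eta})$ work. All three implementations have exactly the same output distribution.

**Privacy:** Adding a point increases $V$ by $0$ or $1$. It multiplies the stopping probability by at most $e^{\lambda^{-3}}$ and does not increase the probability of continuing. So Step 2 is $(\lambda^{-3},0)$-add-DP. Given the earlier outputs, $P_j$ is obtained from $P$ by a fixed map and filter. Lemmas 3.1 and 2.1(i) finish the proof, since $h+2\le\lambda$.

**Accuracy:** In (a), a point within $r$ of $c\in\mathcal C^*$ is rounded into $B(c,3r/2)$. Hence $V\le k\Delta+6kT_0$, and we stop with probability at most $e^{-\lambda}$. Suppose we continue and $|P\cap B(c,r)|\ge T_0$. By (2) with $j=0$, some rounded point in $B(c,3r/2)$ was deleted. That point is within $6r_h$ of $\mathcal F$. So all of $B(c,r)$ is within $(6^{h+1}+5/2)r\le Kr$ of $\mathcal F$.

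For (b), take $b\in\mathcal F_j$. Let $\omega(b,\cdot)$ be uniform on the points whose rounded copies belong to $P_j\cap B(b,2r_j)$. By Lemma 3.1(i) and (ii), each level contributes at most $2L/T=2\lambda^{-5}$ to $\sum_b\omega(b,x)$. Finally, $2(h+1)\le\lambda$. ∎

## 4 A Private Weighted Summary

We now combine the covers over all scales. Summing the uncovered points scale by scale follows the bicriteria analysis of [6]. The additional point is that the error does not grow with the size of the summary.

**Theorem 4.1.** *There is a $\tau$-efficient, $(2,e^{-\Omega(\lambda)})$-add-DP algorithm that takes at most $n$ points $\mathcal Z\subset B(0,\lambda)\subset\mathbb R^D$ and outputs a set $\mathcal Y\subset B(0,3K\lambda)$ of $\tilde O(k\Delta^2)$ points, with positive integer weights summing to at most $n$. Put $\mathcal E=K^2(\mathrm{OPT}(\mathcal Z)+kT_0\lambda^2)$. W.o.p., $\mathrm{OPT}(\mathcal Y)=O(\mathcal E)$, and every nonempty $\mathcal C\subset B(0,3K\lambda)$ satisfies*
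$$\mathrm{cost}(\mathcal Z;\mathcal C)\le4\,\mathrm{cost}(\mathcal Y;\mathcal C)+O(\mathcal E).$$

**Algorithm:** The *scales* are the powers of two $r\in(1/(2n),2\lambda)$. The *rates* are the powers of two $q\in(1/(2n),1]$. For every pair $(r,q)$ in parallel, run Cover at scale $r$ on an independent rate-$q$ sample of $\mathcal Z$. Let $\mathcal B_r$ be the list of all centers released at scale $r$, and add the origin to the list of the largest scale. Different list entries count as different centers.

For $z\in\mathcal Z$, let $r(z)$ be the smallest scale with $\mathcal B_r\cap N_{Kr}(z)\neq\emptyset$. Assign $z$ to the first center in this intersection. If $w(b)$ points are assigned to $b$, give $b$ the weight
$$\tilde w(b)=\max\{0,\lfloor w(b)+\mathrm{Lap}(1)-\lambda\rfloor\}.$$
Form $\mathcal Y$ by discarding zero weights and merging coincident centers. If the total weight exceeds $n$, return the empty set instead.

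**Runtime:** There are at most $\lambda^2$ calls to Cover. By Lemma 2.2, the assignment takes $O(1)$ rounds and $\tilde O(n+k\Delta^3)$ work.

**Privacy:** By Lemma 2.1, the covers are jointly $(1,e^{-\Omega(\lambda)})$-add-DP. Given the covers, $w$ is a histogram of sensitivity $1$.

**Accuracy:** Each $z$ is within $3Kr(z)$ of its center. We first bound $\Psi=\sum_z(3Kr(z))^p$.

Let $\mathcal C^*$ be optimal for $\mathcal Z$, and let $n_r$ count the points farther than $r$ from $\mathcal C^*$. For a scale $r$, take the largest rate $q$ with $qn_r\le kT_0$. Either $q=1$ or $qn_r>kT_0/2$. By Chernoff bounds, w.o.p. the sample for $(r,q)$ has at most $6kT_0$ points farther than $r$ from $\mathcal C^*$. It also has at least $T_0$ points in every ball $B(c,r)$, $c\in\mathcal C^*$, that contains $2T_0/q$ points of $\mathcal Z$. Theorem 3.2(a) gives
$$|\{z:r(z)>r\}|\le n_r+2kT_0/q\le5n_r+2kT_0 .$$
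Since $\sum_r r^pn_r\le2\,\mathrm{OPT}(\mathcal Z)$,
$$\sum_z r(z)^p\le1+\sum_r(2r)^p(5n_r+2kT_0)=O(\mathrm{OPT}(\mathcal Z)+kT_0\lambda^2).$$
Thus $\Psi=O(\mathcal E)$.

W.o.p. every Laplace variable has magnitude at most $\lambda$. The lost weight $\ell(b)=w(b)-\tilde w(b)$ then satisfies $0\le\ell(b)\le\min\{w(b),3\lambda\}$. In particular, the total weight is at most $n$, and $\mathrm{OPT}(\mathcal Y)\le2\Psi+2\,\mathrm{OPT}(\mathcal Z)$. Also,
$$\mathrm{cost}(\mathcal Z;\mathcal C)\le2\Psi+2\,\mathrm{cost}(\mathcal Y;\mathcal C)+2\sum_b\ell(b)\,\mathrm{dist}(b,\mathcal C)^p.\tag{3}$$

The added origin contributes at most $3\lambda(3K\lambda)^p=O(\mathcal E)$ to the last sum. For any other center $b$, released at scale $r_b$, Theorem 3.2(b) gives
$$\mathrm{dist}(b,\mathcal C)^p\le2(Kr_b)^p+2\sum_z\omega(b,z)\,\mathrm{dist}(z,\mathcal C)^p .$$
Multiply by $\ell(b)$ and sum over $b$. In the first term use $\ell(b)\le w(b)$. Every $z$ assigned to $b$ has $r(z)=r_b$, so the total is at most $2\Psi$. In the second term use $\ell(b)\le3\lambda$. Over all calls to Cover we have $\sum_b\omega(b,z)\le\lambda^{-2}$, so the total is at most $(6/\lambda)\,\mathrm{cost}(\mathcal Z;\mathcal C)$. Substituting into (3),
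$$(1-12/\lambda)\,\mathrm{cost}(\mathcal Z;\mathcal C)\le2\,\mathrm{cost}(\mathcal Y;\mathcal C)+O(\mathcal E).$$
Since $\lambda\ge24$, the theorem follows. ∎

## 5 Reducing the Summary to $k$ Centers

This step is post-processing. Non-private constant-round clustering is known from [9], but we need weighted inputs and a bound on work, so we give a direct proof. It uses the radii of Mettu and Plaxton [22], a combination of local minima and independent sampling like that used for facility location in [8], and bi-point rounding [17], as do [7, 9].

**Theorem 5.1.** *Let $\mathcal Y\subset B(0,3K\lambda)\subset\mathbb R^D$ be nonempty, with positive integer weights $w$ summing to at most $n$. In $O(1)$ rounds, with local memory $\tilde O((nd)^\theta)$ and work $\tilde O(|\mathcal Y|\Delta)$, we can compute at most $k$ centers in the convex hull of $\mathcal Y$ whose cost is $O(\mathrm{OPT}(\mathcal Y)+k)$ with probability at least $0.98$.*

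Write $\mathrm{OPT}=\mathrm{OPT}(\mathcal Y)$, and let $w(S)$ be the weight of $\mathcal Y\cap S$.

**Algorithm:** Consider the prices $f=1,2,4,\dots$, up to the first one that is at least $n(6K\lambda)^2$. For each price in parallel:

1. For $y\in\mathcal Y$, let $\rho(y)$ be the smallest power of two $r$ with $w(N_r(y))\,r^p\ge f$. Let $H_y=\mathcal Y\cap N_{\rho(y)}(y)$.
2. Order $\mathcal Y$ by increasing $\rho$, breaking ties by index. Call $y$ a *leader* if it is the first point of $\mathcal Y\cap N_{32\rho(y)}(y)$. Let $\mathcal I$ consist of the weighted means $\mu_y$ of $H_y$ over all leaders $y$.
3. Call $x\in\mathcal Y$ *remote* if $N_{\rho(x)}(x)\cap\mathcal I=\emptyset$. Form $\mathcal S$ by taking each remote $x$ independently with probability $\min\{1,\kappa w(x)\rho(x)^p/f\}$, where $\kappa=1/1600$.
4. Repeat Step 3 independently $\lambda$ times, and keep the $\lceil\lambda/2\rceil$ smallest samples. Among them choose the one for which $\mathcal I\cup\mathcal S$ has least cost under the near-neighbor assignment. Set $\mathcal C_f=\mathcal I\cup\mathcal S$.

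At the largest price, every radius is at least the diameter of $\mathcal Y$. There is then one leader and no remote point, so $|\mathcal C_f|=1$. Take the smallest $f$ with $|\mathcal C_f|\le k$. If $f=1$, return $\mathcal C_f$. Otherwise, let each point of $\mathcal C_f$ *protect* its near neighbor in $\mathcal C_{f/2}$. Delete $|\mathcal C_{f/2}|-k$ uniformly random unprotected points of $\mathcal C_{f/2}$ and return the rest.

**Runtime:** All radii lie in $[(f/n)^{1/p},2f^{1/p}]$, so there are $\tilde O(1)$ relevant prices and radii. Each step consists of $\tilde O(1)$ parallel applications of sorting and Lemma 2.2.

**Accuracy:** Fix $f$ and define $\Phi=\sum_x w(x)\min\{\rho(x),\mathrm{dist}(x,\mathcal I)\}^p$. The definition of $\rho$ gives
$$w(H_y)\,\rho(y)^p\ge f,\qquad w\big(B(y,\rho(y)/2)\big)\,\rho(y)^p<4f.\tag{4}$$

**Proposition 5.2.** *We have $f(|\mathcal I|-k)\le\mathrm{OPT}$ and $\Phi\le34\,\mathrm{OPT}+8f(k-|\mathcal I|)_+$.*

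*Proof.* Two leaders are more than $32$ times the larger of their radii apart. So the balls $B(y,10\rho(y))$ around leaders are disjoint. Let $\mathcal C^*$ be optimal. Call a leader $y$ *costly* if $\mathrm{dist}(y,\mathcal C^*)>4\rho(y)$. Call any other leader *matched* if its ball contains exactly one optimal center, and *crowded* otherwise. Let $t_0,t_1,t_2$ count these three types.

For a costly leader $y$, the points of $H_y$ contribute at least $f$ to OPT, by (4). Hence $ft_0\le\mathrm{OPT}$. Also $t_1+2t_2\le k$, which gives the first claim. Combining $k-t_1=k-|\mathcal I|+t_0+t_2$ with $t_2\le(k-t_1)/2$ yields
$$f(k-t_1)\le2f(k-|\mathcal I|)_++2\,\mathrm{OPT}.\tag{5}$$

Call a point $x$ in the cluster of $c\in\mathcal C^*$ *inner* if $\|x-c\|\le\rho(x)/4$. The other points contribute at most $16\,\mathrm{OPT}$ to $\Phi$. Let $J_c$ be the set of inner points of $c$. If it is nonempty, let $x_c\in J_c$ have the largest radius. Then $J_c\subseteq B(x_c,\rho(x_c)/2)$, so
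$$w(J_c)\,\rho(x_c)^p<4f.\tag{6}$$
By (5) and (6), the inner points of centers not belonging to a matched leader contribute at most $8f(k-|\mathcal I|)_++8\,\mathrm{OPT}$.

Now suppose $c$ belongs to a matched leader $y$. If $\rho(x_c)<\rho(y)$, then $\|x_c-y\|\le5\rho(y)$, contradicting that $y$ is a leader. So $\rho(x_c)\ge\rho(y)$, and (4) and (6) give $w(J_c)\le4w(H_y)$. The points of $H_y$ are within $7\rho(y)$ of $c$ and farther than that from every other optimal center. They therefore lie in the cluster of $c$, whose cost we denote by $\mathrm{OPT}_c$. By convexity, $w(H_y)\|\mu_y-c\|^p\le\mathrm{OPT}_c$. Thus
$$\sum_{x\in J_c}w(x)\|x-\mu_y\|^p\le2\,\mathrm{OPT}_c+2w(J_c)\|\mu_y-c\|^p\le10\,\mathrm{OPT}_c .$$
Adding the three contributions proves the bound on $\Phi$. ∎

**Proposition 5.3.** *A sample from Step 3 satisfies $f\,\mathbb E|\mathcal S|\le\kappa\Phi$ and $\mathbb E\,\mathrm{cost}(\mathcal Y;\mathcal I\cup\mathcal S)=O(\Phi)$.*

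*Proof.* A remote $x$ has $\mathrm{dist}(x,\mathcal I)>\rho(x)$, which gives the first bound. For the second, we start with a local estimate, analogous to [9, Lemma 3.9]. For $y\in\mathcal Y$,
$$\mathrm{dist}(y,\mathcal I)>18\rho(y)\quad\Longrightarrow\quad\mathbb P\big(\mathcal S\cap B(y,6\rho(y))=\emptyset\big)\le e^{-\kappa}.\tag{7}$$
To prove it, start at $y'=y$. While $H_{y'}$ contains a point of smaller radius, move $y'$ to that point. The radius at least halves at each move, so at the end $H_{y'}\subseteq B(y,6\rho(y))$. Every $x\in H_{y'}$ has $\rho(x)\ge\rho(y')$. It also has $\rho(x)\le4\rho(y')$, because $H_{y'}$ has diameter at most $4\rho(y')$. Hence $\mathrm{dist}(x,\mathcal I)>12\rho(y)\ge3\rho(x)$, and $x$ is remote. By (4), $\sum_{x\in H_{y'}}w(x)\rho(x)^p\ge f$, which proves (7).

Fix $x\in\mathcal Y$ and write $\rho=\rho(x)$. Starting from $x$, repeatedly move from the current point $y$ to the first point of $\mathcal Y\cap N_{32\rho(y)}(y)$. Radii never increase, and each step has length at most $96\rho$. The walk ends at a leader, which is within $3\rho$ of $\mathcal I$.

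Suppose $\mathrm{dist}(x,\mathcal I)>120i\rho$ for an integer $i\ge1$. For each $0\le j<i$, the walk visits a point $y_j$ with $120j\rho\le\|y_j-x\|\le(120j+96)\rho$. Each $y_j$ is farther than $24\rho$ from $\mathcal I$. The balls $B(y_j,6\rho)$ are disjoint and lie in $B(x,120i\rho)$. By (7) and independence,
$$\mathbb P\big(\mathrm{dist}(x,\mathcal I\cup\mathcal S)>120i\rho\big)\le e^{-\kappa i}.$$
This also holds trivially if $\mathrm{dist}(x,\mathcal I)\le120i\rho$. So $\mathbb E\,\mathrm{dist}(x,\mathcal I\cup\mathcal S)^p=O(\rho^p)$. The same expectation is at most $\mathrm{dist}(x,\mathcal I)^p$. Summing with the weights finishes the proof. ∎

By Markov's inequality, with probability at least $0.98$ a sample has both $f|\mathcal S|\le\Phi/16$ and cost $O(\Phi)$. W.o.p. this holds for more than three quarters of the samples, at every price. Then all samples kept in Step 4 satisfy the size bound, and at least one satisfies the cost bound. Hence $\mathrm{cost}(\mathcal Y;\mathcal C_f)=O(\Phi+1)$.

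Since $(k-|\mathcal I|)_+\le(k-|\mathcal C_f|)_++|\mathcal S|$, Proposition 5.2 gives $\Phi\le68\,\mathrm{OPT}+16f(k-|\mathcal C_f|)_+$. If $|\mathcal C_f|>k$, it also gives $f(|\mathcal C_f|-k)\le\mathrm{OPT}+\Phi/16\le6\,\mathrm{OPT}$. So at every price,
$$\mathrm{cost}(\mathcal Y;\mathcal C_f)=O\big(\mathrm{OPT}+1+f(k-|\mathcal C_f|)_+\big),\qquad f(|\mathcal C_f|-k)\le6\,\mathrm{OPT}.\tag{8}$$

If the chosen price is $f=1$, we are done. Otherwise let $k_1=|\mathcal C_f|\le k<k_2=|\mathcal C_{f/2}|$. Each center is deleted with probability at most $\beta=(k_2-k)/(k_2-k_1)$. Suppose $x$ has distances $d_1$ and $d_2$ to $\mathcal C_f$ and $\mathcal C_{f/2}$. If its nearest center in $\mathcal C_{f/2}$ is deleted, there is still a protected center within $d_1+6(d_1+d_2)+3/n$ of $x$. The expected cost is therefore
$$O\big(\mathrm{cost}(\mathcal Y;\mathcal C_{f/2})+\beta\,\mathrm{cost}(\mathcal Y;\mathcal C_f)+1\big).$$
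By (8) at price $f/2$, we have $\beta f(k-k_1)\le f(k_2-k)\le12\,\mathrm{OPT}$. So the expectation is $O(\mathrm{OPT}+1)$, and Markov's inequality proves Theorem 5.1. ∎

## 6 Dimensionality Reduction

Projecting the data and lifting the resulting partition is standard in private clustering [6, 10, 14], where it relies on [21]. Our dimension $D$ is too small for that theorem, so we prove the constant-factor statement we need.

**Theorem 6.1.** *For every $\tau\in[1,\log_2(2k)]$, there is a $\tau$-efficient $(\varepsilon,\delta)$-DP algorithm for $k$-means (or $k$-median) that, with probability at least $1-1/n$, has ratio $2^{O(1/\eta)}$ and additive error $\tilde O((k^{1+\eta/\tau}+k\sqrt d)/\varepsilon)$.*

Theorem 1.1 is the case $\tau=1$ with (E1). For Theorem 1.2, take $\tau=\log_2(2k)$, so that $k^{\eta/\tau}\le2$. Part (a) follows from (E2), since $k^\eta\le n^\theta$ when $\eta\le\theta$. Part (b) follows from (E3).

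**Algorithm:** Run $\lambda$ independent trials of the following in parallel, and return the centers of the trial with the smallest $U$.

1. Let $\mathcal X'$ be a sample of $\mathcal X$ at rate $q=\varepsilon/\lambda^2$.
2. Draw $\Pi\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,1/D)$ entries. Let $z(x)=\Pi x$ if $\|\Pi x\|\le\lambda$, and $z(x)=0$ otherwise.
3. Apply Theorem 4.1 to $\mathcal Z=z(\mathcal X')$. Apply Theorem 5.1 to the summary, obtaining centers $\mathcal C'=\{c'_i\}$. If the summary is empty, let $\mathcal C'=\{0\}$.
4. Let $\mathcal X_i$ consist of the $x\in\mathcal X'$ for which $c'_i$ is the near neighbor of $z(x)$.
5. Add independent $\mathcal N(0,\lambda^2)$ noise to each coordinate of $(\sum_{x\in\mathcal X_i}x,\,|\mathcal X_i|)$, obtaining $(\tilde s_i,\tilde n_i)$. Let $c_i$ be the projection of $\tilde s_i/\max\{\tilde n_i,1\}$ onto the unit ball, and let $\mathcal C=\{c_i\}$.
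6. Compute $U=\sum_i\sum_{x\in\mathcal X_i}\|x-c_i\|^p+\mathrm{Lap}(4)$.

**Runtime:** Steps 2, 5 and 6 are lookups and sums over $\tilde O(nd)$ records of the form (point, coordinate, value). No machine needs to hold a whole point. Apart from Theorem 4.1, Steps 3 and 4 take $O(1)$ rounds and $\tilde O(n+k\Delta^3)$ work.

**Privacy:** The matrix $\Pi$ is independent of the data. Given the earlier releases, the vector in Step 5 has $\ell_2$-sensitivity $\sqrt2$, and the sum in Step 6 has sensitivity at most $4$. So Steps 2–6 are $(4,e^{-\Omega(\lambda)})$-add-DP on $\mathcal X'$. By Lemma 2.1(ii), a trial is $(2e^4q,e^{-\Omega(\lambda)})$-DP on $\mathcal X$. For large $C$, the $\lambda$ trials together are $(\varepsilon,\delta)$-DP.

**Accuracy:** Let $\mathcal C^*\subset B(0,1)$ be optimal for $\mathcal X$, and let $x^*$ be the center serving $x$. Fix a trial and put $W=\mathrm{cost}(\mathcal X';\mathcal C^*)$.

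*A small $U$ certifies a good solution.* By Chernoff bounds, w.o.p. $W\le2q\,\mathrm{OPT}(\mathcal X)+O(\lambda)$, and at least a $q/2$ fraction is sampled from every optimal cluster of size at least $\lambda/q$. If such a cluster has $N$ points and center $c$, then
$$N\,\mathrm{dist}(c,\mathcal C)^p\le\frac4q\sum_{x\in\mathcal X':\,x^*=c}\big(\|x-c\|^p+\mathrm{dist}(x,\mathcal C)^p\big).$$
The smaller clusters cost at most $4k\lambda/q$ in total. Also, w.o.p. $\mathrm{cost}(\mathcal X';\mathcal C)\le U+\lambda$. Hence, w.o.p. in every trial,
$$\mathrm{cost}(\mathcal X;\mathcal C)=O\big(\mathrm{OPT}(\mathcal X)+(U+2k\lambda)/q\big).\tag{9}$$

*A trial has a small $U$ with probability at least $1/2$.* For a unit vector $v$, we have $\mathbb E\|\Pi v\|^p\le1$. The chi-squared tail bound says that $(te^{1-t})^{D/2}$ bounds $\mathbb P(\|\Pi v\|^2\le t)$ for $t<1$, and bounds $\mathbb P(\|\Pi v\|^2\ge t)$ for $t>1$. Set $\xi=e^{-1/2}(100k^2)^{-1/D}$. Then $\mathbb P(\|\Pi v\|\le\xi)\le1/(100k^2)$, and our choice of $D$ gives $1/\xi=2^{O(1/\eta)}$. With probability at least $0.9$, all of the following hold:

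- $z(x)=\Pi x$ for every $x\in\mathcal X'$.
- $\sum_{x\in\mathcal X'}\|\Pi(x-x^*)\|^p\le100W$, and therefore $\mathrm{OPT}(\mathcal Z)\le100W$.
- $\|\Pi(c-c')\|\ge\xi\|c-c'\|$ for all $c,c'\in\mathcal C^*$.
- The conclusions of Theorems 4.1 and 5.1 hold.

Together with Lemma 2.2, they imply
$$\sum_i\sum_{x\in\mathcal X_i}\|\Pi x-c_i'\|^p=O(K^2)\,(W+kT_0\lambda^2).$$
For each nonempty $\mathcal X_i$, choose $y_i\in\{x^*:x\in\mathcal X_i\}$ minimizing $\|\Pi y_i-c'_i\|$. For $x\in\mathcal X_i$,
$$\xi\|x^*-y_i\|\le\|\Pi x^*-\Pi y_i\|\le2\|\Pi x^*-c'_i\|\le2\|\Pi(x-x^*)\|+2\|\Pi x-c'_i\|.$$
Summing $p$-th powers and adding the distances $\|x-x^*\|$ gives
$$\sum_i\sum_{x\in\mathcal X_i}\|x-y_i\|^p\le2^{O(1/\eta)}(W+kT_0\lambda^2).$$
By convexity, replacing $y_i$ with the mean $\bar x_i$ of $\mathcal X_i$ loses a factor of at most $4$.

W.o.p. every noise vector in Step 5 has norm at most $\zeta=\lambda^2\sqrt{d+1}$. If $|\mathcal X_i|\ge2\zeta$, then $\tilde n_i\ge|\mathcal X_i|/2$ and
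$$\|c_i-\bar x_i\|\le\|\tilde s_i-\tilde n_i\bar x_i\|/\tilde n_i\le4\zeta/|\mathcal X_i|.$$
We always have $\|c_i-\bar x_i\|\le2$. So $|\mathcal X_i|\,\|c_i-\bar x_i\|^p\le8\zeta$ for parts of any size. Consequently, with probability at least $1/2$,
$$U\le2^{O(1/\eta)}W+\tilde O(kT_0+k\sqrt d).$$

W.o.p. some trial satisfies this bound, and the selected trial has no larger $U$. Substitute into (9), using $W\le2q\,\mathrm{OPT}(\mathcal X)+O(\lambda)$, $q=\varepsilon/\lambda^2$ and $T_0=\tilde O(k^{\eta/\tau})$. We obtain
$$\mathrm{cost}(\mathcal X;\mathcal C)\le2^{O(1/\eta)}\,\mathrm{OPT}(\mathcal X)+\tilde O\!\left(\frac{k^{1+\eta/\tau}+k\sqrt d}{\varepsilon}\right).\qquad∎$$
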